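# Task-Optimal Exploration without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

How well can an agent perform a task after exploring an unknown linear dynamical system for $T$ steps? Instance-optimal answers are known, up to constant and logarithmic factors, for smooth losses and for a few identification problems. They leave out $\mathcal H_\infty$ synthesis, control under hard constraints, and most of robust control. We treat an arbitrary loss.

For every stable system we prove finite-time upper and lower bounds in terms of a static Gaussian problem. The burn-in time does not depend on the task, and depends on the system only through its dimension and relaxation time. Up to factors $1\pm\epsilon$ in the horizon and the failure probability, the bounds match for estimation in any norm. They match asymptotically for every semialgebraic task at almost every system.

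The optimal algorithm ends with a robust decision over an uncertainty set shaped by the task. Certainty equivalence can lose an unbounded factor, already in scalar $\mathcal H_\infty$ control. Finally, we prove that the largest Gaussian measure of a translate of a convex set is log-concave in the precision matrix. The exact design problem is therefore convex for every norm and confidence level.

## 1 Introduction

An agent that explores in order to complete a task need not learn everything about its environment equally well. Wagenmaker, Simchowitz and Jamieson (2021), henceforth WSJ, made this precise for linear dynamical systems with a smooth loss. In their setting the task enters only through a Hessian. One should explore so as to minimize a weighted trace of the inverse covariance, and then act as if the least squares estimate were correct.

Many basic tasks in control have no such Hessian. An $\mathcal H_\infty$ cost is a maximum over frequencies, and its minimizer often sits at a kink. A safety constraint makes the loss jump to infinity right next to the optimum. WSJ asked whether one algorithm and one analysis can cover both smooth and non-smooth losses. We study three questions.

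> *Q1. What quantity measures the difficulty of an arbitrary task?*
>
> *Q2. Can an agent that does not know the system explore as well as one that does, and how soon?*
>
> *Q3. What should replace certainty equivalence?*

For Q1, the answer is the best loss achievable when the system is drawn from a small Gaussian around the truth, with a precision matrix chosen from an explicit convex set. For Q2, the answer is yes, once the horizon exceeds the relaxation time by a polynomial factor in the dimension. For Q3, the agent should optimize against the worst case in an uncertainty set whose shape is designed together with the experiment.

### 1.1 Main Contributions

1. For every task and every stable system, we give finite-time upper and lower bounds on the local minimax risk (Theorem 2.1). The lower bound covers all feedback policies and decision rules. The upper bound uses one trajectory and no knowledge of the system.
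2. We show that the bounds match, leading constant included, for every semialgebraic task at almost every system (Theorem 2.2). For norms and smooth losses they match at every stable system. This answers the question of WSJ.
3. Our burn-in time involves no system gain, controllability parameter or smoothness constant. It is linear in the relaxation time up to logarithms, and linear dependence is necessary.
4. We show that certainty equivalence can be arbitrarily suboptimal. We also show that knowing the task during exploration saves at most a factor of the dimension in the horizon.
5. We prove that the exact design criterion is log-concave for every convex tolerance set (Theorem 2.3).

### 1.2 Pure Exploration for an Arbitrary Task

The system is
$$x_{t+1}=Ax_t+Bu_t+w_t=\theta z_t+w_t,\qquad x_0=0,$$
where $\theta=(A,B)\in\mathbb R^{d_x\times d}$, $z_t=(x_t,u_t)$ and $d=d_x+d_u$. The $w_t$ are independent $\mathcal N(0,I)$. Any known nonsingular noise covariance reduces to this case by a change of basis. We call $\theta$ *stable* if the spectral radius $\rho(A)$ is less than one.

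A *task* is a Borel function $\mathcal R(a,\theta)\in[0,\infty]$, the excess loss of a finite-dimensional decision $a$ on the system $\theta$. A *learner* chooses $u_0,\dots,u_{T-1}$ causally, possibly at random, subject to
$$\textstyle\sum_{t<T}\|u_t\|^2\le\gamma^2T$$
for a given $\gamma>0$. It then outputs a decision $\hat a$.

Since the loss may be infinite, we measure performance by its quantiles. The *local minimax risk* on a set $\mathcal B$ of systems is
$$\mathfrak M(T,\delta)=\inf\Big\{r:\ \text{some learner has }\sup_{\theta\in\mathcal B}\mathbb P_\theta[\mathcal R(\hat a,\theta)>r]\le\delta\Big\}.$$
The learners in this infimum may know $\mathcal B$. WSJ impose the budget, and state their lower bound, in expectation. Here both bounds use a hard budget and the same quantile criterion.

### 1.3 Examples and Applications

A task is *semialgebraic* if $\{(a,\theta,r):\mathcal R(a,\theta)\le r\}$ is a finite Boolean combination of polynomial inequalities. By the Tarski–Seidenberg theorem, this class is closed under suprema and infima over semialgebraic sets. It therefore contains the following tasks.

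**Example 1.1 (Robust synthesis).** The decision is a controller of fixed order, with any prescribed sparsity pattern. The loss is its excess $\mathcal H_\infty$ norm, closed-loop spectral radius, or peak structured singular value.

**Example 1.2 (Constrained control).** The loss is the excess LQR cost over the best controller with a prescribed stability margin. It is infinite if the margin is violated.

**Example 1.3 (Identification).** The loss is the error in operator, nuclear or entrywise norm, or the error in a pole or peak gain.

### 1.4 Related Works

**Non-Asymptotic Learning for Control.** The closest work is WSJ. Their bounds require a smooth loss with quadratic growth, and match up to constants and a logarithm. Wagenmaker, Shi and Jamieson (2023) and Lee et al. (2024) treat nonlinear systems, again with smooth losses.

Several particular non-smooth problems have been studied. Wagenmaker and Jamieson (2020) treat operator norm identification as $\delta\to0$. Ito and Proutiere (2026) obtain the dimension dependence for that problem up to constants, with known $B$, centered inputs and a state reset. Chatzikiriakos, Jamieson and Iannelli (2026) treat finite model classes.

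For LQR, Dean et al. (2020) analyzed robust synthesis over a norm ball, and Mania, Tu and Recht (2019) proved a faster rate for certainty equivalence. Our results show that robust synthesis is optimal in general once the uncertainty set has the right shape.

**Experiment Design and Control.** Application-oriented design asks that the asymptotic law of the estimate put enough mass on a set of acceptable models (Bombois et al., 2006; Hjalmarsson, 2009). Rojas et al. (2011) study convex relaxations of this chance constraint, and Liski, Luoma and Zaigraev (1999) study a related regression criterion. Our benchmark is a relative of these criteria. What we add is a proof that it is the limit for all adaptive learners, an algorithm attaining it, and its convexity.

**Techniques.** Our lower bound uses a Gaussian prior, as in WSJ and in local asymptotic minimax theory (van der Vaart, 1998). The semidefinite description of stationary covariances is standard (Cohen et al., 2018). We also borrow D-optimal design (Kiefer and Wolfowitz, 1960), disturbance feedback (Agarwal et al., 2019), and the Gaussian mechanism of differential privacy (Dwork and Roth, 2014). Theorem 2.3 rests on the variance argument of Cordero-Erausquin, Fradelizi and Maurey (2004), from which its symmetric case follows quickly.

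### 1.5 Organization

Section 2 states the results, and Sections 3 and 4 apply them. Section 5 gives the algorithm. Section 6 develops the geometry of designs, and Section 7 proves the lower bound. The remaining proofs are in the appendices.

## 2 Summary of Results

### 2.1 Designs and the Idealized Risk

Partition $d\times d$ matrices according to $z=(x,u)$. The set of *designs* of power $s$ is
$$\mathcal G_s(\theta)=\{\Gamma\succeq0:\ \Gamma_{xx}=\theta\Gamma\theta^\top+I,\ \operatorname{tr}\Gamma_{uu}\le s\}.$$
For stable $\theta$ and $s>0$, this set is convex and compact and contains a positive definite matrix (Section 6). Let $\Gamma^D_s(\theta)$ maximize $\log\det$ over it. First-order optimality gives
$$\operatorname{tr}\big(\Gamma^D_s(\theta)^{-1}\Gamma\big)\le d,\quad\text{and hence}\quad\Gamma\preceq d\,\Gamma^D_s(\theta),\qquad\text{for all }\Gamma\in\mathcal G_s(\theta).\tag{2.1}$$

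With $\lambda_i$ the eigenvalues of $A$, define a norm and a *relaxation time* by
$$\|\Delta\|_{\theta,s}=\max_{\Gamma\in\mathcal G_s(\theta)}\|\Delta\Gamma^{1/2}\|_F,\qquad\tau(\theta)=1+\sum_{i=1}^{d_x}\frac{1+|\lambda_i|}{1-|\lambda_i|}\le\frac{3d_x}{1-\rho(A)}.$$
We drop $s$ when $s=\gamma^2$. For a fixed stable $\theta_\star$ we write $\mathcal G_\star$, $\Gamma^D_\star$, $\|\cdot\|_\star$ and $\tau_\star$.

Fix $\delta\in(0,1/2)$ and $\epsilon\in(0,\epsilon_0]$, where $\epsilon_0$ is a small universal constant. Put
$$\ell=\log(T/\delta),\qquad N=d\ell/\epsilon,\qquad\mathcal B=\{\theta:\|\theta-\theta_\star\|_\star\le N^3/\sqrt T\}.$$
From now on $\mathfrak M$ refers to this ball, and $\mathcal B'$ is the concentric ball of twice the radius.

The letter $G$, with or without decorations, denotes a $d_x\times d$ standard Gaussian matrix. Let $\nu_\Lambda$ be the law of $G\Lambda^{-1/2}$, and let $Q_\delta[X]=\inf\{r:\mathbb P[X>r]<\delta\}$.

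**Definition 2.1 (Idealized risk).** Set
$$\mathcal I(t)=\{\Lambda:\ \epsilon t\,\Gamma^D_\star\preceq\Lambda\preceq t\,\Gamma\text{ for some }\Gamma\in\mathcal G_\star\},$$
$$\Phi(t,\delta)=\inf_{\Lambda\in\mathcal I(t)}\ \inf_a\ Q_\delta\big[\mathcal R(a,\theta_\star+G\Lambda^{-1/2})\big].$$

The lower constraint keeps the Gaussian near $\theta_\star$. Any design meets it after giving up an $\epsilon$ fraction of its time.

The idealized risk can also be read as the value of a robust control problem. Define
$$\operatorname{Rob}(\theta,U)=\inf_a\sup_{y\in U}\mathcal R(a,\theta+y).$$
Let $\mathcal U(t,\delta)$ be the family of compact sets $U$ with $\nu_\Lambda(U)>1-\delta$ for some $\Lambda\in\mathcal I(t)$. By inner regularity, $\Phi(t,\delta)=\inf_{U\in\mathcal U(t,\delta)}\operatorname{Rob}(\theta_\star,U)$. Thus $\Phi$ lies between
$$\Phi^-(t,\delta)=\inf_{U\in\mathcal U(t,\delta)}\inf_{\theta\in\mathcal B'}\operatorname{Rob}(\theta,U)\quad\text{and}\quad\Phi^+(t,\delta)=\inf_{U\in\mathcal U(t,\delta)}\sup_{\theta\in\mathcal B'}\operatorname{Rob}(\theta,U).$$

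### 2.2 Optimal Exploration and Decision Making

**Algorithm Sketch.** Our algorithm, ROPE, first locates the system using D-optimal designs of increasing power. It then chooses a design and an uncertainty set $U$ together, and spends almost all of its time on that design. It outputs the best robust decision for $U$, placed at a slightly perturbed least squares estimate.

**Theorem 2.1 (Every task).** *Let $\mathcal R$ be any task and $\theta_\star$ any stable system. If $T\ge\tau_\star N^{26}$, then*
$$\Phi^-\big((1+6\epsilon)T,(1+\epsilon)\delta\big)\ \le\ \mathfrak M(T,\delta)\ \le\ \Phi^+\big((1-6\epsilon)T,(1-\epsilon)\delta\big).$$
*ROPE attains the upper bound without knowing $\theta_\star$. That is, when run with any optimization tolerance $\iota>0$ on any $\theta\in\mathcal B$, its loss exceeds the right side by more than $\iota$ with probability at most $\delta$.*

We have not optimized the exponent 26.

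*Proof sketch.* Under a Gaussian prior, every policy produces a Gaussian posterior. We show that its precision is nearly dominated by $T$ times a design, which gives the lower bound (Section 7). For the upper bound, we show that any design can be realized from an estimated model. Added noise then makes the estimation error nearly Gaussian on every Borel set (Appendix A).

Apart from $\epsilon$, the two bounds differ only in taking an infimum or a supremum over a ball of radius $\tilde O(T^{-1/2})$. For semialgebraic tasks this difference almost always vanishes.

**Theorem 2.2 (Semialgebraic tasks).** *For every semialgebraic task there is a Lebesgue-null set of systems, depending only on the task, such that the following holds. For each stable $\theta_\star$ outside this set and all fixed $\gamma,\epsilon,\delta$, as $T\to\infty$,*
$$(1-o(1))\,\Phi\big((1+6\epsilon)T,(1+2\epsilon)\delta\big)\le\mathfrak M(T,\delta)\le(1+o(1))\,\Phi\big((1-6\epsilon)T,(1-2\epsilon)\delta\big).$$
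*ROPE attains the upper bound, in the sense of Theorem 2.1.*

The loss need not be continuous or convex, and the optimal decision need not be unique or even exist. At special systems the two sides of Theorem 2.1 can differ. For example, if the task is to estimate $|B|$ in a scalar system with $B_\star=0$, then $\Phi^+\ge(2-o(1))\Phi$.

### 2.3 Convexity of the Design Problem

**Theorem 2.3.** *For every convex set $\mathcal C\subset\mathbb R^n$, the function*
$$S\ \mapsto\ \sup_{c\in\mathbb R^n}\mathcal N(c,S^{-1})(\mathcal C)$$
*is log-concave on the positive definite matrices.*

The precision matrix of $\nu_\Lambda$ is $I\otimes\Lambda$, which is linear in $\Lambda$. So whenever the tolerable errors form a convex set, maximizing the probability of success over $\mathcal G_\star$ is a convex program in one $d\times d$ matrix.

## 3 Interpreting the Results

### 3.1 System Identification in Arbitrary Norms

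For a nonzero seminorm $\|\cdot\|$, let
$$q(\delta)=\inf_{\Gamma\in\mathcal G_\star,\ \Gamma\succ0}Q_\delta\big[\|G\Gamma^{-1/2}\|\big].$$

**Corollary 3.1.** *Let $\mathcal R(a,\theta)=\|a-\theta\|$. For every stable $\theta_\star$ and $T\ge\tau_\star N^{26}$,*
$$\frac{q((1+\epsilon)\delta)}{\sqrt{(1+6\epsilon)T}}\le\mathfrak M(T,\delta)\le\frac{q((1-\epsilon)\delta)}{\sqrt{(1-7\epsilon)T}}.$$
*Moreover, $\Gamma\mapsto Q_\delta[\|G\Gamma^{-1/2}\|]^{-2}$ is concave.*

*Proof.* Here $\operatorname{Rob}(\theta,U)$ does not depend on $\theta$, so $\Phi^-=\Phi=\Phi^+$. By Anderson's (1955) inequality, shifting a centered Gaussian or enlarging its covariance cannot increase the mass of a symmetric convex set. Hence $\Phi(t,\delta)=\inf_{\Lambda\in\mathcal I(t)}Q_\delta[\|G\Lambda^{-1/2}\|]\ge q(\delta)/\sqrt t$. Taking $\Lambda=t((1-\epsilon)\Gamma+\epsilon\Gamma^D_\star)$ gives $\Phi(t,\delta)\le q(\delta)/\sqrt{(1-\epsilon)t}$.

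The function in the last claim is positive and homogeneous of degree one. By Theorem 2.3 its superlevel sets are convex, so it is concave. ∎

### 3.2 Smooth Tasks

Suppose that near $\theta_\star$ there is a $C^2$ optimal decision $a_{\rm opt}(\theta)$ with $\mathcal R(a,\theta)\ge c\|a-a_{\rm opt}(\theta)\|^2$. Suppose also that, for some $M\succ0$,
$$\mathcal R(a,\theta)=(\tfrac12+o(1))\|a-a_{\rm opt}(\theta)\|_M^2\qquad\text{as }(a,\theta)\to(a_{\rm opt}(\theta_\star),\theta_\star).$$
The smoothness assumption of WSJ implies these conditions.

Let $D=\nabla a_{\rm opt}(\theta_\star)$. Uniformly over $\theta\in\mathcal B'$ and $\|y\|_F\le T^{-1/2}\log T$,
$$a_{\rm opt}(\theta+y)=a_{\rm opt}(\theta)+Dy+o(T^{-1/2}).$$
Larger $y$ have vanishing probability. So the proof of Corollary 3.1 applies to $\sqrt{2\mathcal R}$ with the seminorm $\|Dy\|_M$. As $T\to\infty$ with $t/T$ fixed, both $t\Phi^\pm(t,\delta)$ converge to a common limit between $q(\delta)^2/2$ and $q(\delta)^2/(2(1-\epsilon))$.

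The mean of $\|D\,G\Gamma^{-1/2}\|_M^2$ is the weighted trace that WSJ minimize. The exact constant is a quantile of the same random variable.

### 3.3 The Value of Knowing the Task

**Corollary 3.2.** *There is one exploration policy, independent of the task and of $\theta_\star$, after which the guarantee of Theorem 2.1 holds for every task with $\Phi^+\big((1-6\epsilon)T/d,(1-\epsilon)\delta\big)$ as the upper bound.*

The proof is in Appendix A.3. Thus the gaps that WSJ find against certain task-agnostic baselines, which grow without bound as $\rho(A)\to1$, do not arise against D-optimal exploration.

No single design improves the factor $d$ below $d_u$. Indeed, every design gives some input coordinate power at most $\gamma^2/d_u$, and at $\theta_\star=0$ the task may be to estimate that column of $B$.

### 3.4 The Burn-In Time

The burn-in of WSJ is polynomial in $\max_{|\zeta|=1}\|(\zeta I-A)^{-1}\|$, among other parameters. For a Jordan block this quantity is at least $(1-\rho)^{-d_x}$, whereas $\tau\le3d_x/(1-\rho)$.

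Linear dependence on $\tau$ is necessary. Let $B=0$, let $A$ be $\rho\ge1/2$ times a planar rotation, and let the loss be $\|\hat A-A\|_F$. Then $\Gamma_{xx}=I/(1-\rho^2)$, so $\Phi(T,1/4)=O((\tau T)^{-1/2})$.

Now take two such systems whose angles differ by $1/(2T)$. Since $\mathbb E\|x_t\|^2\le2t$, the KL divergence between their trajectories is at most $1/8$. So on one of them the error is $\Omega(1/T)$ with probability at least $3/8$. This error is much larger than $(\tau T)^{-1/2}$ when $T\ll\tau$.

## 4 Robust Decision Making Yields Provable Gains

Consider a scalar system under the feedback $u=kx$. The $\mathcal H_\infty$ norm from $w$ to $(x,u)$ is
$$J(k,\theta)=\frac{\sqrt{1+k^2}}{1-|A+Bk|}$$
if $|A+Bk|<1$, and is infinite otherwise. Let $\mathcal R=J-\inf_kJ$, and let $z_\delta$ be the upper $\delta$-quantile of $\mathcal N(0,1)$.

**Proposition 4.1.** *Let $0<A_\star<1$ and suppose $\beta=A_\star/(A_\star^2+B_\star^2)<1$. Put $c=(1,-A_\star/B_\star)^\top$, $J_\star=\|c\|$ and $\sigma^2=\inf_{\Gamma\in\mathcal G_\star,\Gamma\succ0}c^\top\Gamma^{-1}c$. As $T\to\infty$ with $t/T$ fixed,*
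$$\sqrt t\,\Phi^\pm(t,\delta)\to(1-\beta^2)\,z_{\delta/2}\,J_\star\sigma_\epsilon,\qquad\text{where }\sigma\le\sigma_\epsilon\le\sigma/\sqrt{1-\epsilon}.$$
*In contrast, suppose $\sqrt T(\hat\theta-\theta_\star)$ converges in law to $\nu_\Gamma$ for some design $\Gamma\succ0$. Then the certainty equivalent gain $\hat k$ satisfies*
$$\liminf\sqrt T\,Q_\delta[\mathcal R(\hat k,\theta_\star)]\ge(1+\beta)\,z_\delta\,J_\star\sigma.$$

The ratio of these constants is unbounded as $\beta\uparrow1$, for instance when $A_\star=1/2$ and $B_\star\downarrow1/2$.

*Proof.* Let $p=A+Bk$ be the closed-loop pole. Expanding $\log J$ in $p$ gives
$$J(k,\theta)-J(-A/B,\theta)=(1+o(1))J_\star(|p|-\beta p)\qquad\text{as }(p,\theta)\to(0,\theta_\star).$$
Since $J$ is quasi-convex in $k$, its global minimum is at $p=0$. For small $r$, the set $\{\mathcal R\le r\}$ therefore corresponds to
$$-\frac{(1+o(1))\,r}{J_\star(1+\beta)}\le p\le\frac{(1+o(1))\,r}{J_\star(1-\beta)}.$$
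This interval has length $(2+o(1))r/(J_\star(1-\beta^2))$. Only gains tending to $-A_\star/B_\star$ can have small loss.

For such a gain, let $\theta$ be a point of $\mathcal B'$ plus a draw from $\nu_{t\Lambda}$, where $\Lambda\in\mathcal I(1)$. Then $p$ is Gaussian with variance $(1+o(1))c^\top\Lambda^{-1}c/t$, and $k$ sets its mean freely. The shortest interval of probability $1-\delta$ is $2z_{\delta/2}$ standard deviations long. This gives the first claim, with $\sigma_\epsilon^2=\min_{\Lambda\in\mathcal I(1)}c^\top\Lambda^{-1}c$.

Under certainty equivalence, $\sqrt T\,p$ is asymptotically a centered Gaussian of variance at least $\sigma^2$. Its negative tail gives the second claim. ∎

The optimal controller deliberately misses the nominal optimum, on the side where errors are cheap.

## 5 Formal Algorithm

Set
$$\eta=N^{-4},\quad K=\lceil N^{13}\rceil,\quad H_0=\Big\lfloor\frac T{NK}\Big\rfloor,\quad H_1=\Big\lfloor\frac{(1-2\epsilon)T}{K+1}\Big\rfloor,\quad m=\lfloor\log_4T\rfloor,\quad s_i=4^{i-m}\gamma^2.$$

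The state feedback that realizes a design may mix far more slowly than $A$. We therefore apply it to a simulated state, which can be restarted at will.

**Subroutine $\mathrm{Track}(\hat\theta,\Gamma,H)$.**

1. Play $u=0$ for $H$ steps.
2. Run $K$ blocks of $H$ steps. Begin each block by drawing a fresh simulated state $\xi_t\sim\mathcal N(0,\Gamma_{xx})$.
3. At each step, draw $u_t$ from the conditional law of $u$ given $x=\xi_t$ under $\mathcal N(0,\Gamma)$. Then set $\xi_{t+1}=\hat\theta(\xi_t,u_t)+(x_{t+1}-\hat\theta z_t)$.
4. Return the least squares estimate from the $KH$ real transitions in the blocks.

**Algorithm ROPE (Robust OPtimal Exploration).** The inputs are $\mathcal R,T,\gamma,\delta,\epsilon,\iota$.

1. Play independent inputs $u_t\sim\mathcal N(0,\gamma^2I/d_u)$ for $KH_0$ steps. Let $\hat\theta_0$ be the least squares estimate.
2. For $i=1,\dots,m$, set $\hat\theta_i=\mathrm{Track}(\hat\theta_{i-1},\Gamma^D_{s_i}(\hat\theta_{i-1}),H_0)$. Put $\hat\theta=\hat\theta_m$, $\hat\Gamma^D=\Gamma^D(\hat\theta)$ and $\hat{\mathcal B}=\{\theta':\|\theta'-\hat\theta\|_{\hat\theta}\le N^3/(2\sqrt T)\}$.
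3. Choose $\hat\Gamma\in\mathcal G(\hat\theta)$, a matrix $\Lambda$ and a compact set $U$ that minimize $\sup_{\theta'\in\hat{\mathcal B}}\operatorname{Rob}(\theta',U)$ to within $\iota/2$, subject to
$$TN^{-2}\hat\Gamma^D\preceq\Lambda\preceq(1-5\epsilon)T\hat\Gamma,\qquad\nu_\Lambda(U)>1-(1-\epsilon)\delta.$$
4. With $\Gamma=(1-\epsilon)\hat\Gamma+\epsilon\hat\Gamma^D$, set $\theta_{\rm ls}=\mathrm{Track}(\hat\theta,\Gamma,H_1)$.
5. With $\bar\Lambda=(1+\eta)KH_1\Gamma$ and a fresh $G''$, set $\tilde\theta=\theta_{\rm ls}+G''(\Lambda^{-1}-\bar\Lambda^{-1})^{1/2}$.
6. Output a decision that minimizes $\sup_{y\in U}\mathcal R(a,\tilde\theta+y)$ to within $\iota/2$.

The algorithm aborts if an estimate is undefined, if some $\hat\theta_i$ is unstable, or if an input would break the budget. It plays $u=0$ in all unused steps.

We assume that the choices in Steps 3 and 6 are made measurably. This can be arranged whenever the sets $\{\mathcal R>r\}$ are $\sigma$-compact, as they are for semicontinuous or semialgebraic tasks. One rounds $\hat\theta$ to a rational matrix before Step 3, and uses the Jankov–von Neumann selection theorem in Step 6. For a general task, we make no claim that these two steps are computationally efficient.

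## 6 The Geometry of Designs

In this section $\theta$ is stable and $\tau=\tau(\theta)$. All comparisons are multiplicative in the semidefinite order, which is why no condition number appears.

### 6.1 Rational Transfer Functions

For a row vector function $f(\zeta)=\sum_{k\ge0}f_k\zeta^k$, write
$$\|f\|_2^2=\sum_k\|f_k\|^2,\qquad\|f\|_\infty=\max_{|\zeta|=1}\|f(\zeta)\|,\qquad f^{[j]}(\zeta)=\sum_{k>j}f_k\zeta^k.$$
Call $f$ *admissible* if each entry is a complex polynomial of degree at most $d_x$ divided by $\chi(\zeta)=\det(I-\zeta A)$.

**Lemma 6.1.** *If $f$ is admissible, then:*

(a) $\|f\|_\infty^2\le\tau\|f\|_2^2$;

(b) $\sum_kk\|f_k\|^2\le\tau\|f\|_2^2$;

(c) $\sum_{j\ge0}\|f^{[j]}(\omega)\|^2\le4\tau\|f\|_\infty^2$ *whenever $|\omega|=1$.*

*Proof.* For (a) and (b) it suffices to treat scalar $f=p/\chi$.

(a) Put $\lambda_{d_x+1}=0$. The Takenaka–Malmquist functions
$$e_k(\zeta)=\frac{\sqrt{1-|\lambda_k|^2}}{1-\lambda_k\zeta}\prod_{j<k}\frac{\zeta-\bar\lambda_j}{1-\lambda_j\zeta},\qquad k=1,\dots,d_x+1,$$
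are orthonormal (Ninness and Gustafsson, 1997). By a dimension count they span the admissible functions. On the unit circle $\sum_k|e_k|^2\le\tau$, so Cauchy–Schwarz gives the claim.

(b) Let $h(\zeta)=\zeta^{d_x}\overline{p(1/\bar\zeta)}/\chi(\zeta)$. On the circle $\zeta=e^{i\phi}$ we have $|h|=|f|$ and $\arg f+\arg h=d_x\phi-2\arg\chi$. Also $\sum_kk|f_k|^2=\frac1{2\pi}\int|f|^2\,\partial_\phi\arg f\,d\phi$, and likewise for $h$. Therefore
$$\sum_kk(|f_k|^2+|h_k|^2)=\frac1{2\pi}\int|f|^2\sum_{i=1}^{d_x}\frac{1-|\lambda_i|^2}{|1-\lambda_i\zeta|^2}\,d\phi\le\tau\|f\|_2^2.$$

(c) The function $r(\zeta)=(f(\zeta)-f(\omega))/(\zeta-\omega)$ is admissible, and $\|r\|_2^2$ equals the sum in question. For $|\phi|\le\pi$ we have $\|r(\omega e^{i\phi})\|\le\min\{\|r\|_\infty,\pi\|f\|_\infty/|\phi|\}$. Integrating the square and using (a),
$$\|r\|_2^2\le2\|r\|_\infty\|f\|_\infty\le2\sqrt\tau\,\|r\|_2\|f\|_\infty.\qquad∎$$

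### 6.2 Designs as Stationary Experiments

Suppose that $(z_t,w_t)$ is centered and stationary and obeys the dynamics, that $w_t$ is independent of $z_t$, and that $\mathbb E\|u_t\|^2\le s$. Then $\operatorname{Cov}(z_t)\in\mathcal G_s(\theta)$. Every design $\Gamma$ arises in this way. Indeed, drawing $u_t$ from its conditional law given $x_t$ under $\mathcal N(0,\Gamma)$ leaves $\mathcal N(0,\Gamma)$ invariant.

White noise inputs give a positive definite design. We write $\Gamma^0$ for the design of the zero input.

For $v=(v_x,v_u)\in\mathbb R^d$, define the admissible functions
$$f_v(\zeta)=\zeta v_x^\top(I-\zeta A)^{-1},\qquad g_v(\zeta)=v_u^\top+f_v(\zeta)B.$$
In a stationary experiment, $v^\top z=g_v*u+f_v*w$, where $*$ denotes convolution with the coefficients. For any stationary sequence $y$, with $\mu_y$ the trace of its spectral measure,
$$\operatorname{Var}(f*y)\le\int\|f\|^2d\mu_y\le\|f\|_\infty^2\,\mathbb E\|y_t\|^2.\tag{6.1}$$

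**Lemma 6.2.** *Let $\sigma_s^2(v)=\max_{\Gamma\in\mathcal G_s(\theta)}v^\top\Gamma v$. Then:*

(a) $\max\{s\|g_v\|_\infty^2,\|f_v\|_2^2\}\le\sigma_s^2(v)\le2s\|g_v\|_\infty^2+2\|f_v\|_2^2$;

(b) $\sum_{j\ge0}v_x^\top A^j\Gamma_{xx}(A^j)^\top v_x\le10\tau\sigma_s^2(v)$ *for all $\Gamma\in\mathcal G_s(\theta)$;*

(c) $\|\Delta\|_{\theta,4s}\le3\|\Delta\|_{\theta,s}$ *for all $\Delta$.*

*Proof.* (a) The upper bound follows from (6.1), and shows that $\mathcal G_s(\theta)$ is compact. For the lower bound, play a sinusoid of power $s$ with an independent uniform phase, at the frequency and in the direction that attain $\|g_v\|_\infty$. The resulting variance is $s\|g_v\|_\infty^2+\|f_v\|_2^2$.

(b) Realize $\Gamma$ by a stationary experiment. Then $v_x^\top A^jx_t=(g_v^{[j]}*u+f_v^{[j]}*w)_{t+j}$. By (6.1) and Lemma 6.1(c), the variances of the first term sum over $j$ to at most $4\tau s\|g_v\|_\infty^2$. By Lemma 6.1(b), those of the second term sum to at most $\tau\|f_v\|_2^2$. Now use (a).

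(c) Realize a design of power $4s$ as $z=z^u+z^w$, the sum of the responses to $u$ and to $w$. Both $z'=z^u/2+z^w$ and $z^w$ are stationary experiments of power at most $s$, and $z=2z'-z^w$. ∎

### 6.3 Changing the System

The next lemma is used in both the upper and the lower bound.

**Lemma 6.3 (Transfer).** *Let $\theta'$ be arbitrary, and let $\Gamma\succeq0$ satisfy $\Gamma_{xx}\preceq\theta'\Gamma\theta'^\top+I$ and $\operatorname{tr}\Gamma_{uu}\le s$. Put $\beta=\sqrt\tau\,\|(\theta'-\theta)\Gamma^{1/2}\|_F$. Then $\Gamma\preceq(1+\beta)^2\Gamma'$ for some $\Gamma'\in\mathcal G_s(\theta)$.*

*Proof.* We build a stationary Markov chain with $z_t\sim\mathcal N(0,\Gamma)$. The covariance of $\theta'z_t+w_t$ dominates $\Gamma_{xx}$. So, using fresh randomness, we can split
$$\theta'z_t+w_t=x_{t+1}+x'_{t+1}$$
into independent centered Gaussians with $\operatorname{Cov}(x_{t+1})=\Gamma_{xx}$. We then draw $u_{t+1}$ from its conditional law given $x_{t+1}$. For $k\ge0$, the vector $z_{t+k}$ depends only on $x_t$ and later randomness, so it is independent of $x'_t$.

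Now drive the system $\theta$ with the same inputs and noise. That is, set $\tilde x_t=\sum_{k\ge1}A^{k-1}(Bu_{t-k}+w_{t-k})$. The covariance $\tilde\Gamma$ of $(\tilde x_t,u_t)$ lies in $\mathcal G_s(\theta)$. With $\Delta=\theta'-\theta$, unrolling the recursion for $x_t$ gives
$$x_t+\sum_{k\ge0}A^kx'_{t-k}=\tilde x_t+\sum_{k\ge1}A^{k-1}\Delta z_{t-k}.$$
The sum on the left is uncorrelated with $z_t$. By (6.1) and Lemma 6.1(a), the variance of the sum on the right in direction $v_x$ is at most $\beta^2\|f_v\|_2^2=\beta^2v^\top\Gamma^0v$.

Append $u_t$ to both sides and compare covariances. Cauchy–Schwarz gives $\Gamma\preceq(1+\beta)(\tilde\Gamma+\beta\Gamma^0)$. Take $\Gamma'=(\tilde\Gamma+\beta\Gamma^0)/(1+\beta)$. ∎

Call two sets of matrices *$c$-equivalent* if each element of either set is dominated by $c$ times an element of the other.

**Lemma 6.4.** *Suppose $\bar\beta=\sqrt\tau\,\|\theta'-\theta\|_{\theta,s}\le1/(10\sqrt d)$. Then $\theta'$ is stable, $\tau(\theta')\le2d\tau$, and the sets $\mathcal G_s(\theta)$ and $\mathcal G_s(\theta')$ are $(1+4\sqrt d\,\bar\beta)$-equivalent.*

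*Proof.* Let $\Psi(\zeta)=\zeta(I-\zeta A)^{-1}$ and $E=(A'-A)\Psi$. Apply Lemma 6.1(a) to the rows of $E$ and use the maximum principle. On the closed unit disc,
$$\|E\|^2\le\tau\|(\theta'-\theta)(\Gamma^0)^{1/2}\|_F^2\le\bar\beta^2.$$
Since $I-\zeta A'=(I-E)(I-\zeta A)$, the matrix $A'$ is stable. Its transfer function is $\Psi'=\Psi(I-E)^{-1}$.

If $v^*A'=\lambda v^*$ with $v\ne0$, then $v^*\Psi'=\zeta v^*/(1-\lambda\zeta)$. Hence
$$\frac{1+|\lambda|}{1-|\lambda|}=\frac{\|v^*\Psi'\|_\infty^2}{\|v^*\Psi'\|_2^2}\le\Big(\frac{1+\bar\beta}{1-\bar\beta}\Big)^2\frac{\|v^*\Psi\|_\infty^2}{\|v^*\Psi\|_2^2}\le2\tau.$$
Summing over eigenvalues gives $\tau(\theta')\le2d\tau$.

For $\Gamma\in\mathcal G_s(\theta')$, the conclusion of Lemma 6.3 implies $\beta\le(1+\beta)\bar\beta$, so $1+\beta\le(1-\bar\beta)^{-1}$. For $\Gamma\in\mathcal G_s(\theta)$, apply Lemma 6.3 with the systems exchanged, where $\beta\le\sqrt{2d}\,\bar\beta$. In both cases $(1+\beta)^2\le1+4\sqrt d\,\bar\beta$. ∎

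## 7 Lower Bound for Arbitrary Tasks

We now prove the first inequality of Theorem 2.1. Call an event *negligible* if its probability is at most $(\delta/T)^2=e^{-2\ell}$. Put $b=2d\sqrt\ell$. By Gaussian concentration, $\{\|G\|_F>b\}$ is negligible. Here and in Appendix A, we take $\epsilon_0$ small enough that $1/\epsilon$ and $N$ exceed any given universal constant.

**The posterior.** Fix a learner. Draw $\theta=\theta_\star+G_0\Lambda_0^{-1/2}$, where $\Lambda_0=2\epsilon T\Gamma^D_\star$. Form the matrices
$$Z=[z_0,\dots,z_{T-1},\Lambda_0^{1/2}],\quad X=[x_1,\dots,x_T,\theta_\star\Lambda_0^{1/2}],\quad W=[w_0,\dots,w_{T-1},-G_0].$$
Then $X=\theta Z+W$. Let $V=ZZ^\top$ and $\theta'=XZ^\top V^{-1}$.

The policy contributes no $\theta$-dependent factor to the likelihood. So, given the data and the learner's randomness, $\theta-\theta'$ has law $\nu_V$. In particular, $G_1=(\theta-\theta')V^{1/2}$ is standard Gaussian.

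**The posterior precision is nearly a design.** Outside three negligible events, we have $\|G_0\|_F\le b$, $\|G_1\|_F\le b$ and
$$\|W\|_{\rm op}^2\le(\sqrt{T+d}+\sqrt d+2\sqrt\ell)^2\le(1+\epsilon)T.$$
Assume these bounds. By (2.1) and $V\succeq\Lambda_0$, both $\|\theta-\theta_\star\|_\star^2$ and $\|\theta-\theta'\|_\star^2$ are at most $db^2/(2\epsilon T)\le N^6/T$. Thus $\theta\in\mathcal B$ and $\theta'\in\mathcal B'$.

Projecting the rows of $X$ onto the row space of $Z$ gives $XX^\top\preceq\theta'V\theta'^\top+WW^\top$. Since $x_0=0$ and $\Gamma^D_\star\in\mathcal G_\star$, we also have $V_{xx}\preceq XX^\top+2\epsilon TI$. The budget gives $\operatorname{tr}V_{uu}\le(1+2\epsilon)\gamma^2T$.

So $\Gamma=V/((1+3\epsilon)T)$ satisfies the hypotheses of Lemma 6.3 for $\theta'$, with $\theta_\star$ as the stable system. We obtain $\Gamma\preceq(1+\beta)^2\Gamma'$ with $\Gamma'\in\mathcal G_\star$, where
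$$\beta\le\sqrt{\tau_\star}\big(\|(\theta'-\theta)\Gamma^{1/2}\|_F+\|(\theta-\theta_\star)\Gamma^{1/2}\|_F\big)\le\sqrt{\tau_\star/T}\,\big(b+(1+\beta)N^3\big).$$
Since $T\ge\tau_\star N^{26}$, this forces $\beta\le\epsilon$. Therefore $V\in\mathcal I((1+6\epsilon)T)$.

**Concluding the proof.** The event $\{\theta'\in\mathcal B',\ V\in\mathcal I((1+6\epsilon)T)\}$ is determined by the data. It has probability at least $1-3(\delta/T)^2$.

Let $r<\Phi^-((1+6\epsilon)T,(1+\epsilon)\delta)$. On this event, the posterior probability of $\mathcal R(\hat a,\theta)>r$ is at least $(1+\epsilon)\delta$. Otherwise, $\{y:\mathcal R(\hat a,\theta'+y)\le r\}$ would contain a set $U\in\mathcal U((1+6\epsilon)T,(1+\epsilon)\delta)$. That set would have $\operatorname{Rob}(\theta',U)\le r$, contradicting the choice of $r$. Hence
$$\mathbb P[\mathcal R(\hat a,\theta)>r,\ \theta\in\mathcal B]\ge(1+\epsilon)\delta-4(\delta/T)^2>\delta.$$
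So the learner fails with probability more than $\delta$ on some $\theta\in\mathcal B$. ∎

## 8 Conclusion

We have shown that, at almost every stable linear system, exploration for any semialgebraic task reduces to a static Gaussian design problem. One algorithm is optimal for all of these tasks. Several questions remain.

- Where $\Phi^-$ and $\Phi^+$ differ, as they can near a tie between discrete decisions, the exact risk is open. Repeated redesign of the experiment may help there.
- Our burn-in is a high-degree polynomial in the dimension. What is the true dependence?
- For which control tasks can the optimal uncertainty set be computed efficiently?

## Appendix A. Upper Bound for ROPE

Fix the true system $\theta\in\mathcal B$. By Lemma 6.4 it is stable, and $\tau=\tau(\theta)\le2d\tau_\star$. Put $\kappa=40\tau d^2/\epsilon$. Since $H_1\ge H_0\ge\tau_\star N^{11}$,
$$\kappa\le80\epsilon^2\eta^2H_0.\tag{A.1}$$
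We analyze the algorithm without the budget cutoff, and check at the end that the cutoff is not reached.

Say that a stretch of $L$ steps *realizes* $\Gamma$ if its Gram matrix $\Sigma=\sum_tz_tz_t^\top$ satisfies
$$(1-\eta)L\Gamma\preceq\Sigma\preceq(1+\eta)L\Gamma.$$
We use the Bernstein and Hanson–Wright inequalities, and $1/4$-nets of the sphere of size $9^d$, as in Vershynin (2018).

### A.1 Least Squares Is Nearly Gaussian

**Lemma A.1.** *Condition on the history before a stretch of $L$ steps, and fix $\Gamma\succ0$. Let $\bar\Lambda=(1+\eta)L\Gamma$. On an extended probability space there are standard Gaussian matrices $G,G'$ such that, whenever the stretch realizes $\Gamma$, its least squares estimate satisfies*
$$\|(\theta_{\rm ls}-\theta)\bar\Lambda^{1/2}-G\|_F\le3\sqrt\eta\,(\|G\|_F+\|G'\|_F).$$

*Proof.* Let $\bar z_t=\bar\Lambda^{-1/2}z_t\mathbf 1\{\sum_{i\le t}z_iz_i^\top\preceq\bar\Lambda\}$, which is known before $w_t$ is drawn. Let $S=\sum_t\bar z_t\bar z_t^\top\preceq I$. With an independent $G'$, define
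$$G=\sum_tw_t\bar z_t^\top+G'(I-S)^{1/2}.$$
For any matrix $Y$, integrating out $G'$ gives
$$\mathbb Ee^{\langle Y,G\rangle}=e^{\|Y\|_F^2/2}\,\mathbb E\exp\sum_t\big(\langle w_t,Y\bar z_t\rangle-\tfrac12\|Y\bar z_t\|^2\big)=e^{\|Y\|_F^2/2}.$$
So $G$ is standard Gaussian.

If $\Gamma$ is realized, no term is truncated and $S\succeq(1-2\eta)I$. The claim then follows from
$$(\theta_{\rm ls}-\theta)\bar\Lambda^{1/2}=\big(G-G'(I-S)^{1/2}\big)S^{-1}.\qquad∎$$

### A.2 Realizing a Design

**Lemma A.2.** *Let $\Gamma^w\in\mathcal G(\theta)$ be the design of the white noise input. Outside a negligible event, Step 1 realizes $\Gamma^w$. Moreover, $\Gamma\preceq2\Gamma^w$ for all $\Gamma\in\mathcal G_{s_0}(\theta)$.*

*Proof.* Let $L=KH_0$ and take $v$ with $v^\top\Gamma^wv=1$. The sequence $v^\top z_t$ is the response to white noise of the admissible filter $(\gamma g_v/\sqrt{d_u},f_v)$, which has unit 2-norm.

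By Lemma 6.1(a) and (b), the covariance of $(v^\top z_t)_{t<L}$ has operator norm at most $\tau$ and trace in $[L-\tau,L]$. Hanson–Wright and a net bound the failure probability by $2\cdot9^de^{-c\eta^2L/\tau}$. This is negligible by (A.1).

The second claim follows from Lemmas 6.2(a) and 6.1(a), because $s_0\tau\le4\gamma^2\tau/T\le\gamma^2/d_u$. ∎

Write $x_t=x_t^u+x_t^w$ for the responses to the inputs and to the noise. Since $x_t^w$ is Gaussian with covariance at most $\Gamma^0_{xx}$, at any fixed time the following fails only on a negligible event:
$$\|(\Gamma^0_{xx})^{-1/2}x_t^w\|\le b.\tag{A.2}$$

**Lemma A.3 (Tracking).** *Let $s\ge\gamma^2/T$ and $H\in\{H_0,H_1\}$. Suppose that:*

- *$\|\hat\theta-\theta\|_{\theta,s}^2\le N^4/T$;*
- *$\Gamma\in\mathcal G_s(\hat\theta)$ and $\Gamma\succeq\epsilon\Gamma^D_s(\hat\theta)$;*
- *the earlier inputs have total energy at most $\gamma^2T$, and (A.2) holds when the idle period ends.*

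*Then, conditionally on the history up to that time and outside a negligible event, the blocks of $\mathrm{Track}(\hat\theta,\Gamma,H)$ realize $\Gamma$.*

*Proof.* Let $L=KH$ and $\Delta=\hat\theta-\theta$. By Lemma 6.4, the sets $\mathcal G_s(\theta)$ and $\mathcal G_s(\hat\theta)$ are 2-equivalent. In particular, $\|\Delta\Gamma^{1/2}\|_F^2\le2N^4/T$. By (2.1), the columns $v_1,\dots,v_d$ of $\Gamma^{-1/2}$ satisfy $\sigma_s^2(v_i)\le2d/\epsilon$.

**A contracting norm.** For $y\in\mathbb R^{d_x}$, let
$$\|y\|_M=\|\Gamma^{-1/2}(y,0)\|,\qquad\|y\|_P^2=y^\top Py=\sum_{j\ge0}\|A^jy\|_M^2.$$
Summing Lemma 6.2(b) over the $v_i$ gives $\operatorname{tr}(P\Gamma_{xx})\le\kappa$ and $\operatorname{tr}(P\Gamma^0_{xx})\le\kappa$. Hence $P\preceq\kappa\Gamma_{xx}^{-1}\preceq\kappa(\Gamma^{-1})_{xx}$, and so
$$\|Ay\|_P^2=\|y\|_P^2-\|y\|_M^2\le(1-1/\kappa)\|y\|_P^2.\tag{A.3}$$
Also $\sum_i\|f_{v_i}\|_\infty^2\le\kappa$, by Lemmas 6.1(a) and 6.2(a). Thus every finitely supported sequence $(e_t)$ satisfies
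$$\sum_t\Big\|\sum_{j\ge1}A^{j-1}e_{t-j}\Big\|_M^2\le\kappa\sum_t\|e_t\|^2.\tag{A.4}$$

**The initial state.** When the idle period starts, $\|x^u\|_P^2$ is the output energy of the filters $g_{v_i}$ from that time on, if all further inputs are zero. By Lemma 6.2(a) it is at most $\gamma^2T\sum_i\|g_{v_i}\|_\infty^2\le\kappa T^2$. By (A.1) and (A.3), it is at most $\kappa$ after $H$ idle steps.

At that time, (A.2) gives $\|x^w\|_P^2\le\kappa b^2$. Restart the clock there, so that $\|x_0\|_P^2\le\kappa K$.

**A good event under the model.** Let $\xi^-_{kH}$ be the simulated state just before it is redrawn at time $kH$. Let $\tilde z_t=\Gamma^{-1/2}(\xi_t,u_t)$. Define the event $\mathcal E$ by
$$\Big\|\frac1L\sum_{t<L}\tilde z_t\tilde z_t^\top-I\Big\|_{\rm op}\le\frac\eta4,\qquad\sum_{k<K}\big(\|\xi_{kH}\|_P^2+\|\xi^-_{(k+1)H}\|_P^2\big)\le4\kappa K.$$

Suppose for now that the blocks were run on the system $\hat\theta$. Then $x_{t+1}-\hat\theta z_t$ would be white noise. The simulated blocks would be independent and stationary, with marginal $\mathcal N(0,\Gamma)$.

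For a unit vector $v$, the block average of $(v^\top\tilde z_t)^2$ has mean one. By the triangle inequality it has subexponential norm $O(1)$. Each term of the second sum has mean at most $2\kappa$ and subexponential norm $O(\kappa)$. Bernstein's inequality and a net give
$$\mathbb P_{\hat\theta}[\mathcal E^c]\le3\cdot9^de^{-cK\eta^2}\le3\cdot9^de^{-cN^5}.$$

**On $\mathcal E$, the design is realized.** This step is deterministic. Within a block, $y_t=x_t-\xi_t$ satisfies $y_{t+1}=\hat Ay_t$. It starts at $J_0=x_0-\xi_0$ and jumps by $J_k=\xi^-_{kH}-\xi_{kH}$ at time $kH$. Hence
$$y_t=y_t^\circ+\sum_{j=1}^tA^{j-1}\Delta(y_{t-j},0),\qquad y_t^\circ=\sum_{k:\,kH\le t}A^{t-kH}J_k.$$

On $\mathcal E$ we have $\sum_k\|J_k\|_P^2\le10\kappa K$. By (A.3), $A^H$ contracts the $P$-norm by at least a factor two. Young's convolution inequality gives
$$\sum_{t<L}\|y_t^\circ\|_M^2\le\sum_{k<K}\|y^\circ_{kH}\|_P^2\le40\kappa K.$$

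Next, $\|\Delta(y,0)\|^2\le(2N^4/T)\|y\|_M^2$, and $2\kappa N^4/T\le1/4$. So (A.4) and (A.1) yield
$$\sum_{t<L}\|y_t\|_M^2\le160\kappa K\le\eta^2L/64.$$
The matrices with columns $\Gamma^{-1/2}z_t/\sqrt L$ and $\tilde z_t/\sqrt L$ therefore differ by at most $\eta/8$ in operator norm. Thus $\Gamma$ is realized. It follows that on $\mathcal E$,
$$\sum_{t<L}\|\Delta z_t\|^2\le4N^4.$$

**Returning to the true system.** Let $\mathcal L$ be the likelihood ratio of $\theta$ to $\hat\theta$, stopped just before $\sum_t\|\Delta z_t\|^2$ would exceed $4N^4$. It is a Gaussian exponential martingale, so $\mathbb E_{\hat\theta}\mathcal L=1$ and $\mathbb E_{\hat\theta}\mathcal L^2\le e^{4N^4}$. On $\mathcal E$ it equals the full likelihood ratio. Therefore
$$\mathbb P_\theta[\mathcal E^c]=1-\mathbb E_{\hat\theta}[\mathcal L\mathbf 1_{\mathcal E}]=\mathbb E_{\hat\theta}[\mathcal L\mathbf 1_{\mathcal E^c}]\le e^{2N^4}\,\mathbb P_{\hat\theta}[\mathcal E^c]^{1/2}.$$
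This is negligible. ∎

### A.3 Proof of the Upper Bound in Theorem 2.1

We discard $O(\ell)$ negligible events, of total probability at most $\epsilon\delta/2$. In particular, we assume that (A.2) holds at the end of each idle period. We also assume that the Gaussian matrices from Lemma A.1 and Step 5 have Frobenius norm at most $b$.

**Time and energy.** Steps 1 and 2 take at most $2(m+1)T/N\le\epsilon T$ time steps, and Step 4 takes at most $(1-2\epsilon)T$. As long as each stretch realizes its design, the energy spent is at most $(1+\eta)(1-\epsilon)\gamma^2T\le\gamma^2T$. So the cutoff is not reached, and the energy hypothesis of Lemma A.3 holds.

**Localization.** We show by induction that
$$\|\hat\theta_i-\theta\|_{\theta,s_i}^2\le N^4/(9T).\tag{A.5}$$
First, stage $i$ realizes a matrix $\Gamma_i$ such that $2d\Gamma_i$ dominates every element of $\mathcal G_{s_i}(\theta)$. For $i=0$ this is Lemma A.2. For $i\ge1$, the induction hypothesis and Lemma 6.2(c) give $\|\hat\theta_{i-1}-\theta\|^2_{\theta,s_i}\le N^4/T$. The statement then follows from Lemma 6.4, Lemma A.3 and (2.1).

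Lemma A.1 and $KH_0\ge T/(2N)$ now give
$$\|\hat\theta_i-\theta\|^2_{\theta,s_i}\le\frac{2d\,(2b)^2}{KH_0}\le\frac{64d^3\ell N}T.$$
This proves (A.5).

**The design step.** By (A.5) with $i=m$ and Lemma 6.4, the sets $\mathcal G_\star$, $\mathcal G(\theta)$ and $\mathcal G(\hat\theta)$ are pairwise $(1+\epsilon)$-equivalent. Their norms therefore agree within a factor $1+\epsilon$, and $\hat{\mathcal B}\subset\mathcal B'$.

By (2.1), $\hat\Gamma^D\preceq(1+\epsilon)d\,\Gamma^D_\star$. So every $\Lambda\in\mathcal I((1-6\epsilon)T)$ meets the matrix constraints of Step 3 for some $\hat\Gamma$. The chosen set $U$ thus satisfies
$$\sup_{\theta'\in\hat{\mathcal B}}\operatorname{Rob}(\theta',U)\le\Phi^+\big((1-6\epsilon)T,(1-\epsilon)\delta\big)+\iota/2.$$
It remains to show that $\tilde\theta\in\hat{\mathcal B}$ and $\theta-\tilde\theta\in U$ with the required probability. When both hold, Step 6 gives $\mathcal R(\hat a,\theta)\le\operatorname{Rob}(\tilde\theta,U)+\iota/2$, and the claimed bound follows.

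**The final estimate lies in $\hat{\mathcal B}$.** By Lemma A.3, Step 4 realizes $\Gamma$. Since $KH_1\ge(1-3\epsilon)T$, we have $\bar\Lambda\succeq(1+\epsilon)\Lambda$. In particular, Step 5 is well defined.

Lemma A.1 gives $\|(\tilde\theta-\theta)\Lambda^{1/2}\|_F\le3b$. Using $\Lambda\succeq TN^{-2}\hat\Gamma^D$ and (2.1),
$$\|\tilde\theta-\theta\|_{\hat\theta}^2\le9b^2dN^2/T\le N^5/T.$$
Together with (A.5), this places $\tilde\theta$ in $\hat{\mathcal B}$.

**Coverage.** Condition on the history before the last $K$ blocks, and take $G$ from Lemma A.1. Define
$$\theta^\circ=\theta+G\bar\Lambda^{-1/2}+G''(\Lambda^{-1}-\bar\Lambda^{-1})^{1/2}.$$
Then $\theta-\theta^\circ$ has law exactly $\nu_\Lambda$.

Given everything except $G''$, the matrices $\tilde\theta$ and $\theta^\circ$ are Gaussian with the same covariance. We have $\Lambda^{-1}-\bar\Lambda^{-1}\succeq\epsilon\bar\Lambda^{-1}$. So, when $\Gamma$ is realized and $\|G\|_F,\|G'\|_F\le b$, the Mahalanobis distance between their means is
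$$\mu\le6b\sqrt{\eta/\epsilon}.$$

Under the conditional law of $\tilde\theta$, the log likelihood ratio of the two laws is $\mathcal N(\mu^2/2,\mu^2)$. Outside a negligible event it is at most $\mu^2/2+2\mu\sqrt\ell\le\epsilon/4$. Adding back all discarded events, the total failure probability is at most
$$e^{\epsilon/4}(1-\epsilon)\delta+\epsilon\delta/2\le\delta.\qquad∎$$

*Proof of Corollary 3.2.* Force $\hat\Gamma=\hat\Gamma^D$ in Step 3, and choose $(\Lambda,U)$ after exploration ends. The inputs then do not depend on the task. Each $\Gamma\in\mathcal G_\star$ satisfies $\Gamma\preceq(1+\epsilon)d\hat\Gamma^D$, and $\hat\Gamma^D\preceq(1+\epsilon)d\Gamma^D_\star$. So every $\Lambda\in\mathcal I((1-6\epsilon)T/d)$ meets the matrix constraints. The rest of the proof is unchanged. ∎

## Appendix B. Semialgebraic Tasks

We use the following standard facts (Bochnak, Coste and Roy, 1998).

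- First-order definitions preserve semialgebraicity.
- A semialgebraic set has a null boundary, and a semialgebraic function is continuous almost everywhere.
- As $h\downarrow0$, a semialgebraic function $f:(0,1)\to[0,\infty]$ is eventually $0$, eventually $\infty$, or asymptotic to $ch^q$ with $c>0$ and $q$ rational.

We also use the following bound of Wongkew (1993). Inside a fixed bounded subset of $\mathbb R^n$, the points within distance $r\le1$ of the zero set of a nonzero polynomial of degree at most $D$ have volume at most $Cr$. The constant $C$ depends only on $n$, $D$ and the bounded set.

**Lemma B.1.** *Let $f:\mathbb R^n\times(0,1)\to[0,\infty]$ be semialgebraic. For almost every $\theta_\star$, one of the following holds as $(\theta,h)\to(\theta_\star,0)$: $f$ is eventually $0$; $f$ is eventually $\infty$; or $f(\theta,h)/h^q$ has a limit in $(0,\infty)$ for some $q$.*

*Proof.* Classify each $\theta$ by the behavior of $f(\theta,\cdot)$ at zero. This partitions $\mathbb R^n$ into countably many semialgebraic sets, and almost every point is interior to its class.

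On the class with exponent $q$, let $c(\theta)=\lim_{h\downarrow0}f(\theta,h)/h^q$. For each integer $j\ge1$, define
$$h_j(\theta)=\sup\{h<1:\ |f(\theta,h')/h'^q-c(\theta)|\le1/j\text{ for all }h'<h\}.$$
The functions $c,h_1,h_2,\dots$ are positive and semialgebraic. So at almost every $\theta_\star$ in the class, all of them are continuous. Near such a point each $h_j$ is bounded away from zero, which gives the joint limit $c(\theta_\star)$.

For the other two classes, argue in the same way with the largest $h$ below which $f(\theta,\cdot)$ is identically $0$ or identically $\infty$. ∎

*Proof of Theorem 2.2.* Let $n=d_xd$. For each nonempty finite union $U$ of closed rational cubes, the function $(\theta,h)\mapsto\operatorname{Rob}(\theta,hU)$ is semialgebraic. There are countably many such $U$. Discard the union of their exceptional sets from Lemma B.1, and fix a stable $\theta_\star$ outside it.

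Since $\Phi^-\le\Phi\le\Phi^+$, Theorem 2.1 reduces the claim to the following. For fixed $\delta_1<\delta_2<1$, as $T\to\infty$ with $t/T$ fixed,
$$\Phi^+(t,\delta_2)\le(1+o(1))\,\Phi^-(t,\delta_1).\tag{B.1}$$

**Reduction to finitely many shapes.** Put $h=t^{-1/2}$ and consider the sets
$$S=\{y:\mathcal R(a,\theta+hy)\le r\}.$$
The boundary of $S$ lies in the zero set of a nonzero polynomial in $y$, namely the product of those defining polynomials that do not vanish identically in $y$. Its degree is bounded independently of $a,\theta,h,r$.

The set $\mathcal I(1)$ is a compact set of positive definite matrices. So the measures $\nu_\Lambda$ with $\Lambda\in\mathcal I(1)$ are tight and have uniformly bounded densities.

Take a large rational cube and divide it into a fine grid. Let $S^\circ$ be the union of the closed grid cells contained in $S$. Any other cell that meets $S$ also meets its boundary. By Wongkew's bound, we can choose the cube and the grid so that
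$$\nu_\Lambda(S\setminus S^\circ)<\delta_2-\delta_1\qquad\text{for all such }S\text{ and all }\Lambda\in\mathcal I(1).$$
Let $\mathcal F$ be the family of unions $U$ of grid cells with $\nu_\Lambda(U)>1-\delta_2$ for some $\Lambda\in\mathcal I(1)$. This family is finite and does not depend on $t$.

**Comparing the bounds.** Since $\mathcal I(t)=t\,\mathcal I(1)$, we have $hU\in\mathcal U(t,\delta_2)$ for every $U\in\mathcal F$. Thus
$$\Phi^+(t,\delta_2)\le\min_{U\in\mathcal F}\sup_{\theta\in\mathcal B'}\operatorname{Rob}(\theta,hU).$$

Conversely, let $r>\Phi^-(t,\delta_1)$. Then there are $a$, $\theta\in\mathcal B'$ and $\Lambda\in\mathcal I(1)$ for which the set $S$ has $\nu_\Lambda(S)>1-\delta_1$. So $S^\circ\in\mathcal F$ and $\operatorname{Rob}(\theta,hS^\circ)\le r$. Thus
$$\Phi^-(t,\delta_1)\ge\min_{U\in\mathcal F}\inf_{\theta\in\mathcal B'}\operatorname{Rob}(\theta,hU).$$

The ball $\mathcal B'$ shrinks to $\theta_\star$. By Lemma B.1, for each of the finitely many $U\in\mathcal F$, the supremum is at most $1+o(1)$ times the infimum. This proves (B.1). ∎

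## Appendix C. Log-Concavity in the Precision Matrix

**Lemma C.1.** *Let $\mu=e^{-\psi}dx$ be a centered probability measure on $\mathbb R^n$, with $\psi$ smooth and $\nabla^2\psi\succeq I$. Then $\operatorname{Var}_\mu(q)\le\operatorname{Var}_{\mathcal N(0,I)}(q)$ for every polynomial $q$ of degree at most two.*

*Proof.* We follow the method of Cordero-Erausquin, Fradelizi and Maurey (2004). Let $\mathcal Au=\operatorname{tr}\nabla^2u-\langle\nabla\psi,\nabla u\rangle$. As shown there, the functions $\mathcal Au$ with $u\in C_c^\infty$ are dense among the mean-zero functions in $L^2(\mu)$.

By Brascamp and Lieb (1976), $\mu$ satisfies the Poincaré inequality $\operatorname{Var}(g)\le\mathbb E\|\nabla g\|^2$. Write $\operatorname{Var}$ of a vector for the sum of the variances of its coordinates. Integration by parts and the Poincaré inequality give
$$\mathbb E(\mathcal Au)^2=\mathbb E\|\nabla^2u\|_F^2+\mathbb E\langle\nabla^2\psi\,\nabla u,\nabla u\rangle\ge2\operatorname{Var}(\nabla u)+\|\mathbb E\nabla u\|^2.$$
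Split $\nabla q$ and $\nabla u$ into their means and fluctuations, and complete the square in each part. This yields
$$\operatorname{Var}_\mu(q)=\sup_u\big\{2\,\mathbb E\langle\nabla q,\nabla u\rangle-\mathbb E(\mathcal Au)^2\big\}\le\|\mathbb E\nabla q\|^2+\tfrac12\operatorname{Var}(\nabla q).$$

Write $\nabla q(x)=v+Dx$. Since $\mu$ is centered and its covariance is at most $I$, the right side is at most $\|v\|^2+\frac12\|D\|_F^2$. This is the variance of $q$ under $\mathcal N(0,I)$. ∎

*Proof of Theorem 2.3.* First replace the indicator of $\mathcal C$ by $f=e^{-\varphi}$, where $\varphi$ is smooth and $\nabla^2\varphi\succeq cI$ for some $c>0$. In natural parameters, define
$$F(S,v)=\log\int f\,d\mathcal N(S^{-1}v,S^{-1})=\log\frac{\int f(x)\,e^{\langle v,x\rangle-x^\top Sx/2}\,dx}{\int e^{\langle v,x\rangle-x^\top Sx/2}\,dx}.$$
Let $\nu$ be this Gaussian, and let $\mu\propto f\nu$. The second derivative of $F$ in a direction $(\dot S,\dot v)$ is
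$$\operatorname{Var}_\mu(q)-\operatorname{Var}_\nu(q),\qquad q(x)=\langle\dot v,x\rangle-\tfrac12x^\top\dot Sx.$$

By the Brascamp–Lieb inequality, $\operatorname{Cov}_\mu\preceq(S+cI)^{-1}$. So $F(S,\cdot)$ is strongly concave. It has a unique maximizer $v(S)$, which is smooth in $S$ by the implicit function theorem.

At $v=v(S)$, the first-order condition says that $\mu$ and $\nu$ have the same mean. Apply the affine change of variables that makes $\nu$ standard. Then Lemma C.1 applies to $\mu$, so the full Hessian of $F$ is negative semidefinite at $(S,v(S))$.

Because $\nabla_vF=0$ there, the second derivative of $S\mapsto F(S,v(S))$ along any line is a value of this Hessian form. Hence $\max_vF(S,v)$ is concave in $S$.

Now let $\mathcal C$ be bounded and nonempty. Let $\varphi_k$ be $\|x\|^2/k$ plus a symmetric mollification of $k\operatorname{dist}(x,\mathcal C)^2$ at scale $1/k$. By dominated convergence, $e^{-\varphi_k}\to\mathbf 1_{\mathcal C}$ in $L^1(dx)$. For fixed $S$, the Gaussian density is bounded uniformly in its mean, so the suprema over the mean converge. Pointwise limits preserve log-concavity.

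For unbounded $\mathcal C$, take the increasing limit over its intersections with balls. ∎
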